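# Worst-case learning of quantum unitaries at the Grover limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning an $n$-qubit circuit of $G$ gates accurately on every input takes exponentially many queries, and the known bounds range from $2^{n/2}+G$ to $\min\{2^nG,4^n\}$. We close this gap, up to logarithmic factors, for learners that can query the circuit and its inverse. The query complexity at diamond distance $\epsilon$ is $\tilde\Theta((\sqrt{2^nG}+G)/\epsilon)$. The upper bound uses no structure of circuits: every class of $d$-dimensional unitaries or block-encoded matrices with metric entropy $h$ can be learned in operator norm with $\tilde O((\sqrt{dh}+h)/\epsilon)$ queries. This extends quantum oracle identification from Boolean functions to arbitrary unitaries. The algorithm amplifies the error of its current estimate by stimulated emission. It then locates that error through an identity that turns a nonlinear Gaussian estimator into an equally accurate linear one, using three extra samples.

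## I. Introduction

A learner who wants a model of a quantum process that is accurate on all inputs faces two costs. It must acquire enough information to describe the process, and it must search an exponentially large input space for places where its model is wrong.

Each cost is understood in isolation. Tomography of an arbitrary $d$-dimensional unitary to diamond distance $\epsilon$ takes $\Theta(d^2/\epsilon)$ queries [2]. With inverse queries, certifying one hypothesis takes $\Theta(\sqrt d/\epsilon)$ queries [3,4], as does estimating the distance between two unitaries [5].

Physical processes lie between these extremes. Zhao, Lewis, Kannan, Quek, Huang and Caro [1] studied unitaries made of $G$ two-qubit gates. They gave a diamond-distance learner with $\tilde O(2^nG/\epsilon)$ forward queries. They also proved lower bounds of $\Omega(G/\epsilon)$ and, once $G$ exceeds a constant multiple of $n$, of $\Omega(2^{n/2}/\epsilon)$. Better algorithms have since been found for special classes, including shallow circuits and Pauli-sparse unitaries [6,7]. For general circuits, a direct use of amplitude amplification suggests $2^{n/2}G/\epsilon$ queries, with one search for every bit of the description. This leads to our main question.

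> *Must the cost of describing a unitary and the cost of searching for its errors multiply?*

We consider two tasks, with query access to the unknown unitary and its inverse:

1. Learn a unitary made of $G$ two-qubit gates to diamond distance $\epsilon$.
2. Learn a unitary, or a block of one, from an arbitrary known class of bounded metric entropy.

For Boolean oracles, the second task is the oracle identification problem of Ambainis et al. [8]. Kothari [9] showed that identifying one of $M$ strings of length $d$, for $d<M\le 2^d$, has worst-case query complexity
$$\Theta\Big(\sqrt{d\log M/\big(1+\log(d/\log M)\big)}\Big).$$
His algorithm relies on the oracles sharing a basis, in which each position can be read once and then retired. General unitaries have no such basis, and a single column may take many queries to learn.

We show that the square-root law nevertheless holds for all unitaries. The search cost is multiplied only by the square root of the entropy, and it becomes negligible once the entropy exceeds the dimension.

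## II. Results

A query applies $U$ or $U^\dagger$, possibly controlled. We write $\|\cdot\|$ for the operator norm and $d_\diamond$ for the diamond norm of the difference of two unitary channels, so that $d_\diamond(U,V)\le2\|U-V\|$. Algorithms must succeed with probability at least $2/3$. Table I summarizes the bounds for circuits.

| Query complexity | Previous work [1,2] | This work |
|---|---|---|
| Upper bound | $\tilde O(\min\{2^nG,4^n\}/\epsilon)$ | $\tilde O((\sqrt{2^nG}+G)/\epsilon)$ |
| Lower bound | $\Omega((2^{n/2}+G)/\epsilon)$ | $\Omega((\sqrt{2^nG/n}+G)/\epsilon)$ |

**Table I. Learning $G$-gate unitaries in diamond distance**, for $C_0n\le G\le4^n$. The earlier upper bounds use only forward queries. Ours also uses the inverse.

### A. Learning circuits

**Theorem 1** (Worst-case circuit learning). *There is a universal constant $C_0$ such that the following holds for $C_0n\le G\le4^n$ and $\epsilon\in(0,1/32)$. An $n$-qubit unitary made of $G$ two-qubit gates can be learned to diamond distance $\epsilon$ with*
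$$O\Big(\frac{\sqrt{2^nG}+G}{\epsilon}\,\mathrm{polylog}\frac G\epsilon\Big)$$
*uncontrolled queries to $U$ and $U^\dagger$. The output is a $G$-gate circuit. Every algorithm, even with controlled queries, needs $\Omega((\sqrt{2^nG/n}+G)/\epsilon)$ queries.*

There are thus two regimes. For $G\le2^n$, the complexity is essentially the square root of the best previous bound. For $G\ge2^n$, it matches the $\Omega(G/\epsilon)$ lower bound that [1] proves for *average-case* learning. The exponential separation between the two error criteria therefore ends at $G\approx2^n$, long before circuits become generic at $G\approx4^n$.

### B. Learning arbitrary classes

The upper bound is a special case of our main theorem. We write $A$ for the top-left $d'\times d$ block of $U$. The case $A=U$ is allowed.

**Theorem 2** (Learning from metric entropy). *There are universal constants $c,C>0$ such that the following holds. Let $h\ge3$ and $\epsilon\in(0,1)$, and let $\mathcal N$ be a known set of at most $e^h$ matrices of size $d'\times d$. Suppose that $A$ is within operator norm $c\epsilon/\log^{16}(2d)$ of $\mathcal N$. Then*
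$$O\Big(\frac{\sqrt{dh}+h}{\epsilon}\,\log^Ch\Big)$$
*queries suffice to output $\hat A$ with $\|\hat A-A\|\le\epsilon$.*

The bound depends on neither $d'$ nor the dimension of $U$. For example, take a noisy process on $n$ input qubits whose Stinespring dilation has $G\ge n$ gates. If the dilation and its inverse can be queried, the process can be learned in diamond distance within the upper bound of Theorem 1, however many environment qubits it has. As another example, contractions of rank $r$ on $\mathbb C^d$ have entropy $\tilde O(rd)$, so they can be learned from a block encoding with $\tilde O(rd/\epsilon)$ queries.

### C. Identifying unitaries

**Theorem 3** (Unitary oracle identification). *Let $U_1,\dots,U_M$ be known $d$-dimensional unitaries at pairwise diamond distance at least $\epsilon$. An unknown member can be identified with*
$$\tilde O\big((\sqrt{d\log M}+\log M)/\epsilon\big)$$
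*queries, where the tilde hides powers of $\log\log M$. Every such list requires $\Omega(\log M/\log(2d))$ queries.*

In particular, for constant $\epsilon$ and $M\ge e^d$, *every* list has query complexity $\tilde\Theta(\log M)$, whatever its structure.

## III. Discussion

Our results determine how dimension and description length combine in worst-case learning. They have three limitations.

First, the bounds in Theorem 1 differ by a factor $\sqrt n\,\mathrm{polylog}(G/\epsilon)$. The factor $\sqrt n$ corresponds to the logarithm in the denominator of Kothari's bound. We do not know whether that saving extends to noncommuting oracles. The powers of the logarithms in our proof are large and have not been optimized.

Second, we count only queries. The gates between queries and the classical processing are not efficient.

Third, the algorithm uses the inverse throughout. This is natural for a Grover-type bound, since amplitude amplification itself requires inverses [10]. We make no claim about learners with forward access only.

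## IV. Methods

### A. Query complexity upper bound

*Removing large singular values.* Suppose that the error $A-\hat A$ has at most $r$ large singular values, and call that part $F$. Learning $F$ to a small fraction of $\sqrt r$ in Frobenius norm halves $r$. Repeating this removes all large singular values, after which we pass to the next precision scale, as in [2].

If $F$ is supported on a known subspace of dimension $D$, direct estimation costs about $h\sqrt{D/r}$ queries. The problem is therefore to reduce $D$ from $d$ to $O(r)$.

*Stimulated emission.* Amplitude amplification produces one state in the support of $F$ with $\sqrt{D/r}$ queries. We instead use the support as the gain medium of a bosonic amplifier. Photons already present enhance the next emission, as in optimal cloning [13], so $k$ photons cost only $\sqrt{Dk}+k$ queries. Measuring the amplifier gives one Gaussian vector, with variance $k/r$ along the support and variance one elsewhere.

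*Three samples locate a subspace.* Such a vector appears to reveal only one of the $r$ directions. However, the class provides a nonlinear denoiser for it. We average the Jacobian of this denoiser over a sphere in the span of three samples. The result is a linear map with exactly the same mean squared error as the denoiser. A good linear denoiser must preserve most of the support and suppress most other directions, so it exhibits the subspace we want.

With about $h/b$ samples of $b$ photons each, this reduces the dimension from $D$ to $O(b)$ at cost $h\sqrt{D/b}+h$. We first take $b=\min\{h,d\}$, at cost $\sqrt{dh}+h$, and then halve $b$ repeatedly, at cost $h$ each time.

### B. Query complexity lower bounds

A circuit of $G$ gates can hide about $G/n$ small rotations at unknown addresses. The adversary method shows that finding all of them takes $\Omega(\sqrt{2^nG/n}/\epsilon)$ queries. The term $G/\epsilon$ comes from [1].

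# Appendices

## Appendix A: Preliminaries

The letters $c,C$ denote positive universal constants that may change from line to line. We write $\|\cdot\|_F$ for the Frobenius norm and $\mathrm{KL}$ for relative entropy. The complex Gaussian distribution $\mathcal{CN}(\Sigma)$ on $\mathbb C^D$ has density $\pi^{-D}(\det\Sigma)^{-1}e^{-z^\dagger\Sigma^{-1}z}$.

### 1. Finite families

Until the last step of the proof of Theorem 2, the oracle is $U_x$, with block $A_x$, for an unknown $x$ in a known finite set $\mathcal X$. This set is divided into at most $e^h$ *cells*, and $\|A_x-A_y\|\le\eta$ whenever $x$ and $y$ share a cell. We choose one *representative* in each cell.

Every subset of $\mathcal X$ inherits such a division, with representatives chosen anew. No bound will depend on $|\mathcal X|$, and all success probabilities hold for each $x$.

The continuous variables below are only a convenience. Finitely many states span a finite-dimensional space. Likewise, outputs of a subroutine that are correct for the same set of labels $x$ can be merged into one output.

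### 2. A Lipschitz calculus

Let
$$H_x=\begin{pmatrix}0&A_x\\A_x^\dagger&0\end{pmatrix}.$$
We use the relative $\gamma_2$ norm of Belovs [11].

**Definition 1.** For a family $T=(T_{xy})$ of scalars or equally sized matrices, let $\gamma(T)$ be the infimum of $\max_x\|\alpha_x\|\cdot\max_y\|\beta_y\|$ over factorizations
$$T_{xy}=\alpha_x^\dagger\big((H_x-H_y)\otimes I\big)\beta_y ,$$
where $I$ acts on any auxiliary Hilbert space. For a family of matrices $F=(F_x)$, put $L(F)=\gamma(F_x-F_y)$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

**Lemma 1** (Basic rules).

1. *The function $\gamma$ is a norm on the space where it is finite. In particular, $\gamma(\int T^t\,dt)\le\int\gamma(T^t)\,dt$.*
2. *For any operators $a_x,b_y$, we have $\gamma(a_x^\dagger(T_{xy}\otimes I)b_y)\le\gamma(T)\max_x\|a_x\|\max_y\|b_y\|$. In particular, entrywise multiplication by a Gram matrix of unit vectors does not increase $\gamma$.*
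3. *We have $L(A)\le1$, $L(F^\dagger)=L(F)$, $\|F_x-F_y\|\le L(F)\|A_x-A_y\|$, and*
$$L(FF')\le L(F)\max_x\|F'_x\|+L(F')\max_x\|F_x\|.$$
4. *If every $F_x$ is Hermitian, then $L(\chi(F))\le CL(F)$.*

*Proof.* For the triangle inequality, rescale two factorizations so that $\max\|\alpha_x\|=\max\|\beta_y\|$ in each, and take their direct sum. Definiteness follows from $\|T_{xy}\|\le\gamma(T)\|A_x-A_y\|$. Item 2 follows by composing factorizations.

For item 3, $A_x$ is a block of $H_x$. Exchanging $x$ and $y$ in a factorization and taking adjoints gives
$$F_x^\dagger-F_y^\dagger=\beta_x^\dagger((H_x-H_y)\otimes I)\alpha_y.$$
The product rule follows from $F_xF_x'-F_yF_y'=F_x(F_x'-F_y')+(F_x-F_y)F_y'$.

For item 4, write $\chi'(\lambda)=\int f(\omega)e^{i\omega\lambda}d\omega$. The function $f$ is integrable because $\chi'$ is smooth and compactly supported. Duhamel's formula gives
$$\chi(F_x)-\chi(F_y)=\int f(\omega)\int_0^1e^{i(1-u)\omega F_x}(F_x-F_y)e^{iu\omega F_y}\,du\,d\omega .$$
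Now apply items 1 and 2. ∎

### 3. Preparing states from their Gram matrix

The next lemma is known [11,12]. We include the short catalyst proof of Belovs and Yolcu.

**Lemma 2** (State preparation). *Let $\Psi_x$ be unit vectors with Gram matrix $K_{xy}=\langle\Psi_x|\Psi_y\rangle$, and suppose that $\gamma(1-K)<W$. Then $2\lceil4W/\delta^2\rceil$ queries to $U_x$ prepare $\Psi_x$ to trace distance $\delta$.*

*Proof.* The Hermitian unitary
$$O_x=\begin{pmatrix}0&U_x\\U_x^\dagger&0\end{pmatrix}$$
costs two queries and has $H_x$ as a fixed compression. Suppressing auxiliary identities, there are therefore vectors with
$$1-K_{xy}=\langle u_x|O_x-O_y|v_y\rangle,\qquad\|u_x\|^2,\|v_x\|^2\le W.$$

For families of vectors $p,q$, put $\mathcal B(p,q)_{xy}=\langle p_x|I-O_xO_y|q_y\rangle$. Then $\mathcal B(Ou,v)=1-K$. Since $K$ is Hermitian, also $\mathcal B(v,Ou)=1-K$. Moreover, $\mathcal B(Op,Op)=-\mathcal B(p,p)$ for every $p$. Hence the vectors
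$$w_x=\tfrac12(O_xu_x+v_x)\oplus\tfrac12O_x(O_xu_x-v_x)$$
satisfy $\mathcal B(w,w)=1-K$ and $\|w_x\|^2\le W$.

This says that the families $|0\rangle\oplus O_xw_x$ and $\Psi_x\oplus w_x$ have the same Gram matrix. So a fixed unitary $Z$ maps the first to the second.

Consider the vector $T^{-1/2}\big(\sum_{j=1}^T|j\rangle|0\rangle\oplus w_x\big)$. In round $j$, apply $O_x$ to the last summand, and then apply $Z$ to the $j$th and last summands. After $T$ rounds, the vector is $T^{-1/2}\big(\sum_j|j\rangle\Psi_x\oplus w_x\big)$. Omitting $w_x$ from the initial and final vectors causes error at most $2\sqrt{W/T}$. Take $T=\lceil4W/\delta^2\rceil$. ∎

## Appendix B: Gaussian samples

### 1. Generating samples by stimulated emission

**Lemma 3** (Amplifier). *Let $X_x$ be $D\times D$ matrices of rank at most $r$ with $0\preceq X_x\preceq I$, and let $s\ge1$. Then $m$ independent samples from $\mathcal{CN}(s^{X_x})$ can be generated, to total variation distance $\delta$, with*
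$$O\big(1+mL(X)(\sqrt{Drs}+rs)/\delta^2\big)$$
*queries.*

*Proof.* For $t\ge0$, put $Q_x=e^{-2tX_x}$ and
$$\Psi_x(z)=\pi^{-D/2}e^{-t\operatorname{tr}X_x}e^{-z^\dagger Q_xz/2}.$$
Measuring $z$ gives a sample from $\mathcal{CN}(e^{2tX_x})$. The Gram matrix $K$ of these states has all entries equal to $1$ at $t=0$, and
$$\partial_t\Psi_x=(z^\dagger X_xQ_xz-\operatorname{tr}X_x)\Psi_x .$$

Fix $x,y$, and put $\Delta=X_x-X_y$ and $S=2(Q_x+Q_y)^{-1}$. A Gaussian integral gives $\int zz^\dagger\Psi_x\Psi_y\,dz=K_{xy}S$. Therefore
$$\partial_tK_{xy}=K_{xy}\big[\operatorname{tr}X_x(Q_xS-I)+\operatorname{tr}X_y(Q_yS-I)\big]=K_{xy}\operatorname{tr}\Delta(I-Q_yS),$$
where we used $Q_xS+Q_yS=2I$. Each $X_x$ commutes with $Q_x$, so the same calculation with $SQ$ in place of $QS$ gives
$$\partial_tK_{xy}=K_{xy}\operatorname{tr}\Delta(SQ_x-I).$$
Averaging the two expressions yields
$$\partial_tK_{xy}=\frac12\int z^\dagger(Q_x\Delta-\Delta Q_y)z\,\Psi_x\Psi_y\,dz=\langle b_x|\Delta\otimes I|a_y\rangle-\langle a_x|\Delta\otimes I|b_y\rangle,$$
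where the vectors $a_x,b_x\in\mathbb C^D\otimes L^2(\mathbb C^D)$ are
$$a_x=\tfrac12(I-Q_x)z\,\Psi_x,\qquad b_x=\tfrac12(I+Q_x)z\,\Psi_x .$$
Their squared norms are
$$\|a_x\|^2=\operatorname{tr}\sinh^2(tX_x)\le\tfrac14re^{2t},\qquad\|b_x\|^2=\operatorname{tr}\cosh^2(tX_x)\le D+\tfrac14re^{2t}.$$

By Lemma 1, $\gamma(\partial_tK)\le L(X)(\sqrt{Dr}\,e^t+re^{2t})$. Integrating up to $t=\frac12\log s$ gives
$$\gamma(1-K)\le L(X)(\sqrt{Drs}+rs).$$
The states $\Psi_x^{\otimes m}$ have Gram matrix $K_{xy}^m$. Since $1-K_{xy}^m=\sum_{j<m}K_{xy}^j(1-K_{xy})$, their $\gamma$ value is at most $m$ times larger. Apply Lemma 2. ∎

### 2. Linearization from three samples

**Lemma 4** (Three-sample identity). *Let $f:\mathbb R^N\to\mathbb R^N$ be odd and smooth, with polynomially bounded derivatives. Let $g,g_1,g_2,g_3$ be independent standard Gaussian vectors, and let $u$ be uniform on the unit sphere of $\mathbb R^3$. Then*
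$$\mathbb E_{g_1,g_2,g_3}\big\|\mathbb E_u\nabla f(u_1g_1+u_2g_2+u_3g_3)\big\|_F^2=\mathbb E\|f(g)\|^2 .$$

*Proof.* Let $\phi(\rho)=\mathbb E\langle f(g),f(g')\rangle$, where $g,g'$ are standard Gaussian vectors with correlation $\rho$. The Gaussian interpolation formula [16] states that $\phi'(\rho)=\mathbb E\langle\nabla f(g),\nabla f(g')\rangle_F$.

Expand the square on the left using independent points $u,u'$ on the sphere. The vectors $\sum_iu_ig_i$ and $\sum_iu'_ig_i$ have correlation $\langle u,u'\rangle$, which in three dimensions is uniform on $[-1,1]$. The left side therefore equals
$$\frac12\int_{-1}^1\phi'(\rho)\,d\rho=\frac{\phi(1)-\phi(-1)}2 .$$
Since $f$ is odd, this is $\mathbb E\|f(g)\|^2$. ∎

The resulting estimator needs no bound on condition numbers. It remains useful when the number of samples is far below the entropy of the class.

**Lemma 5** (Estimating an inverse covariance). *Let a list of at most $e^h$ positive definite matrices be known. Suppose that $\Sigma\succ0$ satisfies $\mathrm{KL}(\mathcal{CN}(\Sigma)\|\mathcal{CN}(\Sigma'))\le\kappa$ for some $\Sigma'$ in the list. From $m+2$ samples of $\mathcal{CN}(\Sigma)$, one can compute a number $\tau\in[0,1]$ and a Hermitian matrix $\Theta$ such that, with $\Sigma_\tau=\Sigma+\tau I$,*
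$$\mathbb E\big\|(\Theta-\Sigma_\tau^{-1})\Sigma_\tau^{1/2}\big\|_F^2\le\frac hm+\kappa .$$

*Proof.* Replace each sample $z$ by $\sqrt2(\operatorname{Re}z,\operatorname{Im}z)$ and each matrix by its real form. The samples then have the real Gaussian density $p=N(0,\Sigma)$, and relative entropies are unchanged.

Put the uniform prior on the list. Let $q_j$ be the posterior predictive density after the first $j$ samples, for $0\le j<m$. Each $q_j$ is a finite mixture of centered Gaussians. As in [14], the chain rule identifies $\sum_j\mathbb E\,\mathrm{KL}(p\|q_j)$ with the relative entropy of $p^{\otimes m}$ from the prior mixture of $m$-fold products. Keeping only the term $\Sigma'$ of that mixture gives
$$\sum_{j<m}\mathbb E\,\mathrm{KL}(p\|q_j)\le h+m\kappa .$$

Let a superscript $\tau$ denote convolution with $N(0,\tau I)$. The relative de Bruijn identity [15] is
$$\frac d{d\tau}\mathrm{KL}(p^\tau\|q^\tau)=-\frac12\,\mathbb E_{p^\tau}\|\nabla\log q^\tau-\nabla\log p^\tau\|^2 .$$
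Choose $j\in\{0,\dots,m-1\}$ and $\tau\in[0,1]$ uniformly at random. The last two displays give
$$\mathbb E\,\mathbb E_{p^\tau}\|\nabla\log q_j^\tau-\nabla\log p^\tau\|^2\le2(h/m+\kappa).\tag{B1}$$

The last three samples have not been used. Add independent $N(0,\tau I)$ noise to them, obtaining samples $y_1,y_2,y_3$ from $p^\tau$, and define
$$\Theta=-\mathbb E_u\nabla^2\log q_j^\tau(u_1y_1+u_2y_2+u_3y_3).$$
Condition on $j,\tau,q_j$, and apply Lemma 4 to the odd function
$$f(g)=(\nabla\log q_j^\tau-\nabla\log p^\tau)(\Sigma_\tau^{1/2}g).$$
With $g_i=\Sigma_\tau^{-1/2}y_i$, its averaged Jacobian is exactly $(\Sigma_\tau^{-1}-\Theta)\Sigma_\tau^{1/2}$. The expected squared Frobenius norm of this matrix is thus the left side of (B1).

Finally, let $J$ be the real form of multiplication by $i$, and replace $\Theta$ by $(\Theta+J^T\Theta J)/2$. This does not increase the error, because $J$ is orthogonal and commutes with $\Sigma_\tau$. The result is the real form of a Hermitian matrix. Passing back to complex matrices halves squared Frobenius norms. ∎

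## Appendix C: Query complexity upper bounds

Call $F=(F_x)$ an *$(r,D,\Lambda)$-family* if each $F_x$ has $D$ columns, rank at most $r$ and norm at most $1$, and $L(F)\le\Lambda$. We always take $r,\Lambda\ge1$ and $\delta\in(0,1/2]$.

### 1. Compressing the input space

**Lemma 6** (Compression). *Let $F$ be an $(r,D,\Lambda)$-family, let $r\le b\le h$, and suppose that $\Lambda\eta\le c\delta^4$. With $O(\Lambda\delta^{-7}h(1+\sqrt{D/b}))$ queries, one can output an orthogonal projector $P$ such that, with probability at least $1-2\delta$,*
$$\operatorname{rank}P\le17b,\qquad\|F_x(I-P)\|_F\le2\delta\sqrt r .$$

*Proof.* Set
$$X_x=\chi(F_x^\dagger F_x/\delta^2),\qquad s=\frac{64b}{\delta^2r},\qquad m=\Big\lceil\frac{2h}{\delta b}\Big\rceil .$$
Then $0\preceq X_x\preceq I$, $\operatorname{rank}X_x\le r$, and $L(X)\le C\Lambda/\delta^2$. Lemma 3 generates $m+2$ samples from $\mathcal{CN}(\Sigma)$, where $\Sigma=s^{X_x}$, within the stated budget and to total variation distance $\delta$. We analyze exact samples and add $\delta$ to the failure probability.

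*Estimation.* We apply Lemma 5 with the list $\{s^{X_y}\}$, where $y$ ranges over the representatives. Let $y$ represent the cell of $x$. Write $(\lambda_i,e_i)$ and $(\mu_j,e_j')$ for the eigenpairs of $X_x$ and $X_y$, and put $t=\frac12\log s$. The sum of the two relative entropies between the corresponding Gaussians is
$$\operatorname{tr}\big(s^{X_x}s^{-X_y}+s^{X_y}s^{-X_x}-2I\big)=\sum_{i,j}|\langle e_i|e_j'\rangle|^2\,4\sinh^2\big(t(\lambda_i-\mu_j)\big)\le s\|X_x-X_y\|_F^2 .$$
Here we used $|\sinh(tu)|\le|u|\sinh t$ for $|u|\le1$, and $4\sinh^2t\le s$. The matrix $X_x-X_y$ has rank at most $2r$ and norm at most $L(X)\eta$. So we may take
$$\kappa=2rs\,(C\Lambda\eta/\delta^2)^2\le\delta b/2 .$$
By Lemma 5 and Markov's inequality, with probability at least $1-\delta$,
$$\big\|(\Theta-\Sigma_\tau^{-1})\Sigma_\tau^{1/2}\big\|_F^2\le b.\tag{C1}$$
Assume (C1), and let $P$ be the spectral projector of $\Theta$ onto $(-\infty,1/4)$.

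*Rank.* Since $\Sigma_\tau\succeq I$, we have $\|\Theta-\Sigma_\tau^{-1}\|_F^2\le b$. Every unit vector $v\in\operatorname{ran}P\cap\ker X_x$ satisfies
$$v^\dagger(\Sigma_\tau^{-1}-\Theta)v\ge\frac1{1+\tau}-\frac14\ge\frac14 .$$
This intersection therefore has dimension at most $16b$. As $\ker X_x$ has codimension at most $r$, we get $\operatorname{rank}P\le16b+r\le17b$.

*Accuracy.* Let $\Pi$ be the spectral projector of $F_x^\dagger F_x$ onto $[\delta^2,1]$. Then $\Sigma_\tau\Pi=(s+\tau)\Pi$, so (C1) gives
$$\Big\|\Big(\Theta-\frac1{s+\tau}\Big)\Pi\Big\|_F^2\le\frac bs .$$
The operator $\Theta-1/(s+\tau)$ commutes with $P$. It is at least $1/8$ on $\operatorname{ran}(I-P)$, because $s\ge8$. Hence $\|(I-P)\Pi\|_F\le8\sqrt{b/s}=\delta\sqrt r$, and
$$\|F_x(I-P)\|_F\le\|F_x(I-\Pi)\|_F+\|\Pi(I-P)\|_F\le2\delta\sqrt r .\qquad∎$$

### 2. Learning matrices of low rank

**Lemma 7** (Direct estimation). *Let $F$ be an $(r,D,\Lambda)$-family with $\Lambda\eta\le c\delta$. With $O(1+\Lambda\delta^{-5}h\sqrt{D/r})$ queries, one can output $\hat F$ such that $\|\hat F-F_x\|_F\le\delta\sqrt r$ with probability at least $1-2\delta$.*

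*Proof.* Take the bosonic coherent state with one mode per matrix entry and amplitudes $\sqrt tF_x$. These states have Gram matrix
$$K_{xy}=\exp\Big(-\frac t2\big(\|F_x\|_F^2+\|F_y\|_F^2-2\operatorname{tr}F_x^\dagger F_y\big)\Big).$$
With $\Delta=F_x-F_y$, we have
$$\partial_tK_{xy}=-\tfrac12K_{xy}\big(\operatorname{tr}F_x^\dagger\Delta-\operatorname{tr}\Delta^\dagger F_y\big).$$
The first trace is the matrix element of $\Delta\otimes I$ between the vectorizations of $F_x$ and $I_D$, whose norms are at most $\sqrt r$ and $\sqrt D$. The second has the same form with $\Delta^\dagger$. Lemma 1 gives $\gamma(1-K)\le t\Lambda\sqrt{rD}$.

Take $t=16h/(\delta^3r)$. Lemma 2 prepares the state to error $\delta$ within the stated budget. Heterodyne measurement of the exact state, rescaled, returns $Y=F_x+Z/\sqrt t$, where $Z$ has independent standard complex Gaussian entries.

Let $\hat F$ be the matrix closest to $Y$ in Frobenius norm among those of the representatives. Let $F'$ be the matrix of the representative of $x$, so that $\|F_x-F'\|_F\le\sqrt{2r}\Lambda\eta$. Minimality gives
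$$\|\hat F-F'\|_F^2\le2\operatorname{Re}\langle Y-F',\hat F-F'\rangle_F .$$
For a fixed direction $E$ with $\|E\|_F=1$, the probability that $\operatorname{Re}\langle Z,E\rangle_F>a$ is at most $e^{-a^2}$. Take $a^2=h/\delta\ge h+\log(1/\delta)$ and a union bound over the representatives. With probability at least $1-\delta$,
$$\|\hat F-F_x\|_F\le3\sqrt{2r}\Lambda\eta+2a/\sqrt t\le\delta\sqrt r .\qquad∎$$

Put $\ell=\lceil\log_2(2\min\{h,d\})\rceil$.

**Proposition 1** (Low-rank learning). *Let $F$ be an $(r,d,\Lambda)$-family with $\Lambda\eta\le c(\delta/\ell)^4$. With*
$$O\Big(\Lambda\,\ell^8\delta^{-7}\,h\big(1+\sqrt{d/\max\{r,h\}}\big)\Big)$$
*queries, one can output $\hat F$ such that $\|\hat F-F_x\|_F\le\delta\sqrt r$ with probability at least $1-\delta$.*

*Proof.* We use Lemmas 6 and 7 with parameter $\delta'=\delta/(4\ell)$. If $r\ge\min\{h,d\}$, Lemma 7 already gives the claim.

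Otherwise, let $b_1=\min\{h,d\}$ and $b_{i+1}=\max\{b_i/2,r\}$, stopping at $b_k=r$. Then $k\le\ell$. At step $i$, apply Lemma 6 to the current family with $b=b_i$, and abort if the returned projector has rank above $17b_i$. Replace each $F_x$ by $F_xV_i$, where $V_i$ is an isometry onto the range of the projector. This does not increase the rank, the norm or $L$.

After step $k$, at most $17r$ columns remain. Apply Lemma 7, and multiply its output on the right by $V_k^\dagger\cdots V_1^\dagger$.

The total error is at most $(2k+1)\delta'\sqrt r\le\delta\sqrt r$. The failure probability is at most $2(k+1)\delta'\le\delta$. The first step costs $O(\Lambda\delta'^{-7}(h+\sqrt{dh}))$ queries. Every later compression has $D/b_i\le34$, and the final estimation has $D/r\le17$. Each of these therefore costs $O(\Lambda\delta'^{-7}h)$. ∎

### 3. Proof of Theorem 2

We first treat a finite family with $\eta\le c\epsilon/\log^{16}(2d)$.

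*Precision scales.* Start with $\hat A=0$, and run phases $j=\lceil\log_2(1/\epsilon)\rceil,\dots,1$. Phase $j$ begins with the guarantee $\|A_x-\hat A\|\le R$, where $R=2^j\epsilon\le2$. Put $B_x^0=(A_x-\hat A)/R$. The phase will find a matrix $E$ with $\|B_x^0-E\|\le1/2$ and then replace $\hat A$ by $\hat A+RE$. After the last phase, the error is at most $\epsilon$.

*One phase.* We maintain a known matrix $E$ with $\|E\|\le2$, a threshold $\sigma$, and a power of two $r$, such that
$$B_x:=B_x^0-E\ \text{ has fewer than $r$ singular values larger than }\sigma.\tag{C2}$$
Initially $E=0$, $\sigma=0$, and $r$ is the smallest power of two above $d$.

Suppose that $r=2^i\ge2$. Restrict the family to those $x$ that satisfy $\|B^0_x\|\le1$ and (C2), and abort if there are none. Define
$$\alpha=\frac1{100\,i^2j^2},\qquad F_x=\frac13B_x\,\chi\Big(\frac{B_x^\dagger B_x-\sigma^2I}{\alpha^2}\Big).$$
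We have $\|B_x\|\le3$ and $L(B)\le1/R$. By Lemma 1 and (C2), $F$ is an $(r,d,\Lambda)$-family with $\Lambda=C/(R\alpha^2)$. Also,
$$\|B_x-3F_x\|\le\sqrt{\sigma^2+\alpha^2}\le\sigma+\alpha .$$

Apply Proposition 1 with $\delta=\alpha/6$. On success, $\|3F_x-3\hat F\|_F\le\alpha\sqrt r/2$. The number $k$ of singular values of this difference that exceed $\alpha$ therefore satisfies $k<r/4$.

Put $E'=E+3\hat F$ and $\sigma'=\sigma+2\alpha$. By Weyl's inequalities, $B_x^0-E'$ has at most $k$ singular values above $\sigma'$. Throughout the phase,
$$\sigma'\le\sum_{i\ge1}\frac2{100\,i^2}<\frac12 .$$
Since $\|B_x^0\|\le1$, the matrix $E'$ has at most $k$ singular values above $2$. Lower these to $2$ and call the result $E''$. This changes $E'$ by a matrix of rank at most $k$. Hence $B_x^0-E''$ has at most $2k<r/2$ singular values above $\sigma'$.

This restores (C2) with $(E'',\sigma',r/2)$. When $r$ reaches $1$, we have $\|B_x^0-E\|\le1/2$, as required.

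*Parameters.* The total failure probability is at most $\sum_{i,j\ge1}(600\,i^2j^2)^{-1}<0.01$. The hypothesis of Proposition 1 holds at step $(i,j)$ provided that
$$\eta\le c\,\epsilon\,2^jj^{-12}\,i^{-12}\ell^{-4}.$$
This follows from our assumption on $\eta$, because $i,\ell=O(\log2d)$ and $\inf_j2^jj^{-12}>0$.

Step $(i,j)$ uses
$$O\Big(\epsilon^{-1}2^{-j}j^{18}\,i^{18}\ell^8\,h\big(1+\sqrt{d/\max\{2^i,h\}}\big)\Big)$$
queries. The sum over $j$ converges. There are $O(\log h)$ indices with $2^i\le h$. For $h<2^i\le2d$, the last bracket is $O(\sqrt{d/2^i})$, which decays geometrically in $i$. The total is therefore
$$T=O\big(\epsilon^{-1}(\sqrt{dh}+h)\log^{27}h\big).$$
This bound holds on every run, for every oracle.

*Removing finiteness.* The unitaries that satisfy the promise of the theorem form a compact set. Let $\mathcal X$ index a finite net inside this set, of operator-norm radius $\min\{\epsilon,1/(100T)\}$. This is not circular, since $T$ does not depend on $|\mathcal X|$. Assign each $x$ to an element of $\mathcal N$ nearest to $A_x$. This gives at most $e^h$ cells of the required diameter.

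Replacing the true oracle by its nearest net point changes the output distribution by at most $0.01$ in total variation, and changes $A$ by at most $\epsilon$. The error is thus at most $2\epsilon$ with probability at least $0.98$. Rescaling $\epsilon$ proves the theorem. ∎

### 4. Upper bounds in Theorems 1 and 3

Discretizing each gate, as in [1], gives an operator-norm $\eta$-net of the $G$-gate unitaries whose size has logarithm $O(G\log(Gn/\eta))$. Since $n\le G$, Theorem 2 applies at accuracy $\epsilon/4$ with $d=2^n$ and $h=O(G\log(G/\epsilon))$. Output any $G$-gate unitary within $\epsilon/4$ of $\hat A$. On success, one exists, and its diamond distance from $U$ is at most $\epsilon$.

Controls can be removed by the standard eigenvector method [17]. Keep an extra register in the maximally mixed state. We may regard it as holding a random eigenvector of $U$, with eigenvalue $e^{i\varphi}$. Applying $U$ or $U^\dagger$ to this register between two controlled swaps implements controlled $e^{-i\varphi}U$ or its inverse, up to a global phase, and leaves the eigenvector unchanged. The unitary $e^{-i\varphi}U$ also has $G$ gates and defines the same channel. This proves the upper bound in Theorem 1.

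In Theorem 3, the unitaries are at least $\epsilon/2$ apart in operator norm. Apply Theorem 2 with $\mathcal N=\{U_1,\dots,U_M\}$ and accuracy $\epsilon/5$, and output the nearest member of the list. ∎

## Appendix D: Query complexity lower bounds

### 1. Lower bound in Theorem 1

Theorem 4 of [1] shows that, for $G\le4^n$ and $\epsilon<1/32$, learning a $G$-gate unitary to root mean squared trace distance $\epsilon$ needs $\Omega(G/\epsilon)$ queries. It allows inverse and controlled queries. That distance is at most $d_\diamond$, so the bound applies here.

It remains to prove the bound $\Omega(\min\{\sqrt{2^nG/n},2^n\}/\epsilon)$. This suffices, because $\sqrt{2^nG/n}\le G$ whenever the minimum equals $2^n$. We use the adversary method [18].

A $Z$ rotation of the last qubit, controlled on a given value of the other $n-1$ qubits, takes at most $C_0n$ two-qubit gates [19, Sec. 7]. Let $k$ be the largest power of two with $k\le\min\{G/(C_0n),2^{n-2}\}$. Divide the $2^{n-1}$ addresses into $k$ blocks of size $N=2^{n-1}/k\ge2$. An input $x$ marks one address $x_j$ in each block $j$. Define
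$$U_x=\exp\Big(i\theta\sum_{j=1}^k|x_j\rangle\langle x_j|\otimes Z\Big),\qquad\theta=\arcsin(2\epsilon).$$
This unitary has at most $G$ gates. For $x\ne y$, the unitary $U_x^\dagger U_y$ has eigenvalues $e^{\pm i\theta}$, so $d_\diamond(U_x,U_y)\ge2\sin\theta=4\epsilon$. A learner therefore identifies $x$.

Purify the learner, and let $\psi_x$ be its state at a given time. Choose $x$ and $j$ uniformly. Obtain $y$ by moving the mark in block $j$ to a uniformly random different address of that block. The quantity $\mathbb E|\langle\psi_x|\psi_y\rangle|$ starts at $1$. Success probability $2/3$ forces it to end at or below $2\sqrt2/3$.

Let $P_a$ project the query register onto address $a$. Any query, including an inverse or controlled one, changes the overlap by at most
$$\theta\sum_{a\in\{x_j,y_j\}}\|P_a\psi_x\|\,\|P_a\psi_y\|.$$
Given $x$, the address $x_j$ is uniform over $k$ values. Given $y$, it is uniform over $k(N-1)$ values. Hence
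$$\mathbb E\|P_{x_j}\psi_x\|^2\le\frac1k,\qquad\mathbb E\|P_{x_j}\psi_y\|^2\le\frac1{k(N-1)},$$
and symmetrically for $y_j$. By Cauchy–Schwarz, the expected change per query is at most $2\theta/(k\sqrt{N-1})$. The learner thus needs
$$\Omega\big(k\sqrt{N-1}/\theta\big)=\Omega\big(\sqrt{2^nk}/\epsilon\big)$$
queries, as claimed. ∎

### 2. Lower bound in Theorem 3

We use the dimension-counting argument of [20]. After $T$ queries, the amplitudes of a purified algorithm are polynomials of degree at most $T$ in the $2d^2$ entries of $U$ and $U^\dagger$. Its possible final states therefore span a space of dimension at most $(2d^2+1)^T$. The average probability of identifying one of $M$ states is at most this dimension divided by $M$. Hence $(2d^2+1)^T\ge2M/3$, which gives $T=\Omega(\log M/\log(2d))$. ∎
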